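# Collapse Threshold of the Adaptive Modified Newton Algorithm for Generalized Eigendecomposition and Its Application

Claude

*Autonomous unpublished manuscript*

The adaptive modified Newton algorithm of Yang et al. estimates the principal generalized eigenvector of an $M\times M$ covariance pencil. It has no normalization step, because its Newton update is meant to keep the weight vector at unit length. We ask whether it does so with a fixed forgetting factor $\beta$. We assume i.i.d. samples, a complex Gaussian stream for the first matrix of the pencil, and a second forgetting factor sufficiently close to one. We show that the weight vector can tend to zero exponentially, with probability one and from every initialization. Explicit conditions for and against this collapse are given in every dimension $M\ge3$. For large $M$ and generalized eigenvalues $\lambda_i$ of bounded ratio, we prove the sharp threshold $1-\beta=2z/\sum_i\lambda_i$, where $z$ is the largest root of $\sum_i\lambda_i^2/(z-\lambda_i)=\sum_i\lambda_i$. In that setting, for $1-\beta$ of order $1/M$, we also determine the steady-state norm, the Rayleigh quotient, and the rate of collapse. For a Gaussian multicarrier DS-CDMA model the threshold becomes $(1-\beta)M=\max\{4,2\lambda_1\}$. A rescaled implementation produces the same directions and does not collapse.

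## 1. INTRODUCTION

Blind receivers and discriminant analyzers often need the principal generalized eigenvector of two covariance matrices that are observed only through streams of samples. Such systems run for a long time with fixed forgetting factors, so the long-run behavior of the implemented recursion matters.

Let $(R_y,R_x)$ be a pencil of $M\times M$ Hermitian positive-definite matrices, with generalized eigenvalues $\lambda_1\ge\cdots\ge\lambda_M$. Yang et al. [1] estimate its principal eigenvector by minimizing

$$J(w)=w^HR_xw-\ln(w^HR_yw). \tag{1}$$

Following the quasi-Newton approach of [2], they simplify the Hessian, and they then apply the projection approximation of [3]. For exact covariances and a simple largest eigenvalue, they prove that the associated ordinary differential equation (ODE) converges to an eigenvector with $w^HR_xw=1$. They describe the algorithm as numerically robust. However, their simulations report only quantities that do not depend on the length of $w$.

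Later work does not appear to examine that length. Nguyen and Yamada [4] add an explicit normalization to a quasi-Newton method and analyze the deterministic discrete-time system. The closest stochastic results concern ordinary principal component analysis with a spiked covariance. Wang, Eldar, and Lu [5] derive high-dimensional ODE limits on finite horizons for Oja's method, GROUSE, and PETRELS, and obtain phase transitions from these ODEs. Demir and Doğan [6] analyze an algorithm whose norm evolves freely. Dey [7] determines the transition of Oja's method from a random start. All these transitions separate informative from uninformative *directions*.

In this paper, we show that the algorithm of [1] has a transition in its *length*, which occurs at a different place. Under the model of Section 2, and for large $M$ with $\lambda_1/\lambda_M$ bounded, we locate it exactly. The analysis lets time tend to infinity before the dimension, and it covers every initialization and general spectra. It includes the recursive estimate of $R_x^{-1}$, provided that this estimate forgets slowly enough. The use of occupation measures and boundary growth rates comes from stochastic persistence theory [8]. Our limit equation for the direction is a selection–mutation equation of Kingman's type [9], here coupled to two scalar variables that set the step size.

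Section 2 states the problem. Section 3 reinterprets the recursion and gives the main theorems. Section 4 applies them to multicarrier DS-CDMA, and Section 5 concludes. The longer proofs are in the appendices.

## 2. THE ALGORITHM AND ITS NORMALIZATION

### 2.1. Signal model

Let $M\ge3$, and let $(x_n,y_n)$, $n\ge1$, be i.i.d. pairs of vectors in $\mathbb C^M$. We assume that $y_n$ is circular Gaussian, $y_n\sim\mathcal{CN}(0,R_y)$, and that $Ex_nx_n^H=R_x$. The vector $x_n$ need not be Gaussian and may depend on $y_n$.

Fix $\beta,\mu\in(0,1)$ and put $\epsilon=1-\beta$. Algorithm (37) of [1] is

$$
\begin{aligned}
R_x[n+1]&=\mu R_x[n]+x_{n+1}x_{n+1}^H,\qquad P_{n+1}=R_x[n+1]^{-1},\\
c_{n+1}&=w_n^Hy_{n+1},\\
r_{n+1}&=\beta r_n+\epsilon\,y_{n+1}c_{n+1}^*,\qquad d_{n+1}=\beta d_n+\epsilon|c_{n+1}|^2,\\
w_{n+1}&=\frac{2d_{n+1}P_{n+1}r_{n+1}}{d_{n+1}^2+r_{n+1}^HP_{n+1}r_{n+1}}.
\end{aligned} \tag{2}
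$$

The initial values $P_0\succ0$, $r_0\ne0$, $d_0>0$, and $w_0$ are arbitrary. Almost surely $r_n\neq0$ for all $n$.

### 2.2. Normalization problem

For $n\ge1$, define the squared length and the Rayleigh quotient

$$\omega_n=w_n^HR_x[n]w_n\in(0,1],\qquad q_n=\frac{w_n^HR_yw_n}{w_n^HR_xw_n}. \tag{3}$$

Their intended values are $1$ and $\lambda_1$. We say that the algorithm

- *collapses* if $\limsup_n n^{-1}\ln\omega_n<0$;
- *persists* if $\liminf_n n^{-1}\sum_{k\le n}\omega_k>0$.

Under collapse, $w_n$, $r_n$, and $d_n$ all tend to zero exponentially. They therefore leave the range of any fixed floating-point format.

A statement holds *for slow $\mu$* if there is $\mu_0<1$ such that it holds almost surely for every $\mu\in[\mu_0,1)$ and every initialization. The number $\mu_0$ may depend on $\beta$, on the law of $(x_1,y_1)$, and on any tolerance in the statement. This regime is motivated by the choice $\mu=0.995$, $\beta=0.8$ in [1].

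We write $\kappa=\lambda_1/\lambda_M$ for the eigenvalue spread and $\rho=\sum_i\lambda_i/\lambda_1$ for the effective rank.

## 3. COLLAPSE OF THE ADAPTIVE MODIFIED NEWTON ALGORITHM

### 3.1. Reinterpretation of the recursion

The quantities $\omega_n$ and $q_n/\lambda_1$ are unchanged by a linear change of coordinates, by scaling $y_n$, and by scaling $R_x[n]$, with matching changes in the initial values. In all proofs we therefore take

$$R_x=I,\qquad R_y=C=\operatorname{diag}(\lambda_1,\dots,\lambda_M),\qquad\lambda_1=1.$$

We also replace $R_x[n]$ by $A_n=(1-\mu)R_x[n]$, so that $P_n=A_n^{-1}$. Define the state

$$X_n=(v_n,d_n,T_n),\qquad v_n=\frac{P_n^{1/2}r_n}{\|P_n^{1/2}r_n\|},\qquad T_n=\frac{r_n^HP_nr_n}{d_n}.$$

It lies in $\mathcal X=\{(v,d,T):\|v\|=1,\ d,T\ge0,\ d+T>0\}$. For $X\in\mathcal X$ and $y\in\mathbb C^M$, put

$$S=d+T,\quad D=T-d,\quad a=\frac2S,\quad u=a^2T,\quad\omega=ud,\quad\xi=|v^Hy|^2,\quad Y=\|y\|^2.$$

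Then $w_n=a_nP_nr_n$, and $\omega=1-D^2/S^2$ agrees with (3). Define a continuous map $\Phi(X,y)=(v',d',T')$ by

$$
\begin{gathered}
\tilde v=\beta v+\epsilon a\,yy^Hv,\qquad v'=\tilde v/\|\tilde v\|,\qquad d'=e^{\ell_d}d,\qquad T'=e^{\ell_T}T,\\
e^{\ell_d}=\beta+\epsilon u\xi,\qquad e^{\ell_T}=\|\tilde v\|^2/(\beta+\epsilon u\xi).
\end{gathered} \tag{4}
$$

One step of (2) computes $(v',d',T')=\Phi(X_n,P_n^{1/2}y_{n+1})$ and then changes the metric:

$$v_{n+1}=\frac{W_nv'}{\|W_nv'\|},\qquad d_{n+1}=d',\qquad T_{n+1}=T'\|W_nv'\|^2,\qquad W_n=P_{n+1}^{1/2}P_n^{-1/2}. \tag{5}$$

The map $\Phi$ is well defined at $d=0$, which is the collapsed state.

**Lemma 1.** *Let $\gamma=\epsilon u\xi/(\beta+\epsilon u\xi)$. Then*

$$T'=\beta T+\gamma(\beta d+\epsilon Y),\qquad D'=\beta D+\epsilon\gamma(Y-\omega\xi)\ge\beta D, \tag{6}$$

$$\ell_d\ge\ln\beta,\qquad e^{\ell_T}\ge\max\{\beta,\epsilon a\xi/2\},\qquad\ell_T-\ell_d\ge-\ln4. \tag{7}$$

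*Proof.* We have $\|\tilde v\|^2=\beta^2+2\beta\epsilon a\xi+\epsilon^2a^2\xi Y$ and $2a=a^2(d+T)$. Hence

$$T\|\tilde v\|^2=\beta T(\beta+\epsilon u\xi)+\epsilon u\xi(\beta d+\epsilon Y),$$

which gives $T'$. Subtracting $d'=\beta d+\gamma(\beta d+\epsilon\omega\xi)$ gives $D'$, and $Y\ge\xi\ge\omega\xi$. The bounds (7) follow from $\|\tilde v\|\ge\beta+\epsilon a\xi$ and $u\le2a$. □

Identity (6) shows what the ODE of [1] misses. Unit length means $D=0$. The term $\epsilon\gamma Y$ that drives $D$ away from zero is formally of order $\epsilon^2$, but $Y$ grows with the dimension.

Let $X\sim\Pi$, and let $y\sim\mathcal{CN}(0,C)$ be independent of $X$. We call the law $\Pi$ *admissible* if

$$\Phi(X,y)\sim\Pi\qquad\text{and}\qquad\Lambda(\Pi):=E\ell_d\le0.$$

Admissible laws govern the actual algorithm, in the following sense.

**Lemma 2.** *Admissible laws exist. Let $F$ be bounded and continuous on $\mathcal X$, and let $\eta>0$. For slow $\mu$,*

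$$\limsup_n\frac1n\sum_{k\le n}F(X_k)\le\sup_\Pi E_\Pi F+\eta,$$

*and all limit points of $n^{-1}\ln\omega_n$ lie in $[\inf_\Pi\Lambda(\Pi)-\eta,\ \sup_\Pi\Lambda(\Pi)+\eta]$. The extrema are over admissible laws.*

*Proof.* See Appendix B. □

### 3.2. Criteria in every dimension

**Theorem 3.** *Under the model of Section 2.1, the following hold for slow $\mu$.*

*(i) If $(\beta^{-1}-\beta)(\rho+1)\le4$, the algorithm persists.*

*(ii) If $(1-\beta)(M-2)>16\pi(1+\beta)\kappa^2$, the algorithm collapses.*

*Proof.* See Appendix C. □

Thus, for bounded spread, every fixed $\beta<1$ leads to collapse once $M$ is large enough. The constant in (ii) is not sharp. We now find the true threshold.

### 3.3. Steady-state analysis

For $s>0$, let $z(s)$ be the root $z>\lambda_1$ of

$$s\sum_i\frac{\lambda_i^2}{z-\lambda_i}=\sum_i\lambda_i. \tag{8}$$

Equivalently, $z(s)$ is the largest eigenvalue of $\operatorname{diag}(\boldsymbol\lambda)+s\boldsymbol\lambda\boldsymbol\lambda^T/\sum_i\lambda_i$, where $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_M)^T$. Hence $z(s)$ is increasing and $\lambda_1$-Lipschitz, and $z(s)/s$ is decreasing. Similar secular equations appear in the mean-square analysis of LMS filters [10]. Let $s_*$ be the unique solution of

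$$\Theta(s):=2s\,z(s)\max\Big\{1,\frac{2s}{1+s}\Big\}=(1-\beta)\sum_i\lambda_i. \tag{9}$$

**Theorem 4.** *Given $\kappa_0,K\ge1$ and $\eta>0$, there is $M_0$ with the following property. Under the model of Section 2.1, let $M\ge M_0$, $\kappa\le\kappa_0$, and $K^{-1}\le(1-\beta)M\le K$. Then, for slow $\mu$,*

$$\limsup_n\frac1n\sum_{k\le n}\left(\big|\omega_k-(1-s_*^2)_+\big|+\frac1{\lambda_1}\Big|q_k-\frac{z(s_*)}{1+s_*}\Big|\right)\le\eta, \tag{10}$$

$$\limsup_n\left|\frac{\ln\omega_n}{(1-\beta)n}+\Big(1-\frac1{s_*}\Big)_+\right|\le\eta. \tag{11}$$

*Proof.* See Appendix D. □

No eigenvalue gap is needed. As $s_*\to0$, the predicted values tend to the intended values $1$ and $\lambda_1$. The length vanishes at $s_*=1$, which corresponds to $1-\beta=\epsilon_c$ with

$$\epsilon_c=\frac{2z(1)}{\sum_i\lambda_i}. \tag{12}$$

We have $\lambda_1<z(1)\le2\lambda_1$. Testing the matrix after (8) on the all-ones vector gives $z(1)\ge2\sum_i\lambda_i/M$. Therefore

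$$\frac2\rho<\epsilon_c\le\frac4\rho,\qquad\frac4M\le\epsilon_c\le\frac{4\kappa}M. \tag{13}$$

**Theorem 5.** *Given $\kappa_0\ge1$ and $\eta\in(0,1)$, there is $M_0$ with the following property. Under the model of Section 2.1, let $M\ge M_0$, $\kappa\le\kappa_0$, and $\beta\in(0,1)$. For slow $\mu$, the algorithm persists if $1-\beta\le(1-\eta)\epsilon_c$, and it collapses if $1-\beta\ge(1+\eta)\epsilon_c$.*

*Proof.* Take $K=64\pi\kappa_0^2$ and $M\ge4$. Theorem 3 gives collapse if $\epsilon M>K$ and persistence if $\epsilon M<1/K$. By (13), these ranges lie on the stated sides of $\epsilon_c$.

In the remaining range, $\Theta(s_*)/\Theta(1)=\epsilon/\epsilon_c$. Since $z(s)/s$ decreases, $\Theta(s)\ge s^2\Theta(1)$ for $s\le1$ and $\Theta(s)\le s^3\Theta(1)$ for $s\ge1$. The two hypotheses therefore give $s_*^2\le1-\eta$ and $s_*^3\ge1+\eta$, respectively. Apply (10) or (11) with a sufficiently small tolerance. □

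By (13), keeping $(1-\beta)M$ below a constant less than $4$ is asymptotically safe for every pencil of bounded spread. The case $R_y=R_x$ shows that $4$ cannot be increased.

**Remark 6.** Collapse can be removed without changing the estimated directions. Store $\hat r_n=r_n/\sqrt{d_n}$ and $\hat w_n=w_n/\sqrt{d_n}$. Then (2) becomes

$$
\begin{gathered}
\hat c=\hat w_n^Hy_{n+1},\qquad b=\beta+\epsilon|\hat c|^2,\qquad d_{n+1}=b\,d_n,\\
\hat r_{n+1}=\frac{\beta\hat r_n+\epsilon y_{n+1}\hat c^*}{\sqrt b},\qquad
\hat w_{n+1}=\frac{2P_{n+1}\hat r_{n+1}}{d_{n+1}+\hat r_{n+1}^HP_{n+1}\hat r_{n+1}}.
\end{gathered} \tag{14}
$$

This recursion remains valid if $d_n$ underflows to zero. Its squared length $\hat w_n^HR_x[n]\hat w_n$ is a constant multiple of $u(X_n)$. By Lemma 7 below, admissible laws form a compact set and have $u>0$ almost surely. Lemma 2 with $F=-\min\{1,u\}$ shows that (14) persists, for every $\beta$ and $M\ge3$ and for slow $\mu$.

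## 4. APPLICATION TO MULTICARRIER DS-CDMA

In the receiver of [1], $M$ is the number of carriers, and

$$R_y=R_s+R_u,\qquad R_x=R_s/G+R_u.$$

Here $G>1$ is the spreading gain, $R_s$ is the rank-one signal covariance, and $R_u$ is the covariance of interference and noise. The generalized eigenvalues are $\lambda_1=1+\theta<G$ and $1$, the latter with multiplicity $M-1$. In particular $\kappa<G$, however strong the interferers are.

We use the model of Section 2.1 with these covariances. Fix $\theta>0$, and let $M\to\infty$ with $(1-\beta)M\to\tau$. Then (8) gives $z(s)\to\max\{1+\theta,1+s\}$, and the collapse threshold is

$$\tau_c=\max\{4,\ 2\lambda_1\}. \tag{15}$$

Let $Q_n$ be the squared cosine between $w_n$ and the optimal weight vector, in the inner product defined by $R_x$. Since $q_n=1+\theta Q_n$, Theorem 4 gives the steady-state value

$$Q=\frac{(\theta-s_*)_+}{\theta(1+s_*)}. \tag{16}$$

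This has the form known for Oja's method [5, 7], with the effective step size now selected by (9). Hence $Q>0$ exactly when $\tau<\max\{2\theta(1+\theta),4\theta^2\}$. There are four phases.

| Range | Equation for $s_*$ | Length | Direction |
|---|---|---|---|
| $s_*<\min\{1,\theta\}$ | $\tau=2\lambda_1s_*$ | persists | informative |
| $\theta<s_*<1$ | $\tau=2s_*(1+s_*)$ | persists | uninformative |
| $1<s_*<\theta$ | $\tau=4\lambda_1s_*^2/(1+s_*)$ | collapses | informative |
| $s_*>\max\{1,\theta\}$ | $\tau=4s_*^2$ | collapses | uninformative |

For $\theta>1$, the third phase is the window $2(1+\theta)<\tau<4\theta^2$. There the receiver retains information about the desired user while its weights decay exponentially. If that user is silent, so that $\theta=0$, and $\tau>4$, then $\ln\omega_n$ decreases by approximately $(1-\beta)(1-2/\sqrt\tau)$ per sample.

The experiments of [1] use $M=12$ and $\beta=0.8$. For these values the condition of Theorem 3(i) holds whenever $\lambda_1\ge1.6$, which is consistent with the good behavior reported there. With the same $\beta$ and $G$, sufficiently many carriers lead to collapse by Theorem 3(ii).

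## 5. CONCLUSIONS

Under an i.i.d. model with Gaussian $y_n$ and a slowly forgetting estimate of $R_x^{-1}$, the adaptive modified Newton algorithm does not always maintain its normalization. For large pencils of bounded spread, its weight vector collapses beyond the sharp threshold (12). For $1-\beta$ of order $1/M$, the single equation (9) determines its length, accuracy, and decay rate. The rescaled form (14) avoids collapse. The constants $M_0$ and $\mu_0$ come from compactness arguments and are not explicit. We have not treated the critical window, or the case in which $1-\mu$ is comparable to $1/M$.

## APPENDICES

### A. ESTIMATES FOR ADMISSIBLE LAWS

We use the following elementary fact.

> (∗) If real random variables $U,U'$ have the same law and $(U'-U)^-$ or $(U'-U)^+$ is integrable, then $E(U'-U)=0$.

To prove it, truncate both variables at $\pm N$ and apply monotone convergence to the positive and negative parts of their difference. In particular, if $0\le U'\le bU+Z$ with $b<1$ and $Z\ge0$, then $(1-b)EU\le EZ$.

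**Lemma 7.** *Every admissible law has $D\ge0$ almost surely and $E\ell_T=0$. Moreover, for $0<p<1$,*

$$Ed\le1,\qquad ED\le\epsilon(\rho+1), \tag{A.1}$$

$$ET^{-2p}\le\Gamma(1-p)\left(\frac{(1+\beta)\kappa^2}{\epsilon(M-2)}\right)^p, \tag{A.2}$$

$$\Lambda(\Pi)\ge2E\ln\big(\beta+\epsilon a|y^{(1)}|^2\big), \tag{A.3}$$

*where $y^{(1)}$ is the first coordinate of $y$. The set of admissible laws is weakly compact.*

*Proof.* By (6), $(D')^-\le\beta D^-$, so $D\ge0$. Thus $T\ge S/2>0$. Applying (∗) to $\ln T$ and using (7) gives $E\ell_T=0$.

*Proof of (A.1).* Since $d'\le\beta d+\epsilon\xi$ and $D'\le\beta D+\epsilon\gamma Y$, we have $Ed\le1$ and $ED\le E\gamma Y$. Since $1-\gamma=\beta e^{-\ell_d}$ and $\Lambda\le0$, Jensen's inequality gives $E\gamma\le\epsilon$.

Given $X$, write $\xi=q\zeta$, where $q=v^HCv$ and $\zeta$ is a unit exponential variable. Gaussian regression gives

$$E[Y\mid X,\zeta]=\rho+(\zeta-1)\,v^HC^2v/q,\qquad v^HC^2v/q\le1.$$

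Integration by parts gives $E[\gamma(\zeta-1)\mid X]=E[\gamma(1-\gamma)\mid X]$. Therefore $E\gamma Y\le(\rho+1)E\gamma\le\epsilon(\rho+1)$.

*Proof of (A.2).* As $d\le T$, we have $u\ge1/T$. Hence $\gamma\ge\gamma_0:=\epsilon\xi/(\beta T+\epsilon\xi)$. Since $Y\ge\xi$, we also have $\beta T+\epsilon\gamma_0Y\ge\epsilon\xi$. By (6),

$$T'^2\ge\beta^2T^2+\epsilon\gamma_0Y(2\beta T+\epsilon\gamma_0Y)\ge\beta^2T^2+\epsilon^2\xi Y.$$

Convexity of $t^{-p}$ gives

$$T'^{-2p}\le\beta^2T^{-2p}+(1-\beta^2)\Big(\frac{1+\beta}{\epsilon\xi Y}\Big)^p.$$

Finally, $\xi Y\ge\kappa^{-2}\zeta Z$, where $Z$ is a Gamma$(M-1)$ variable independent of $\zeta$. Now use (∗), $E\zeta^{-p}=\Gamma(1-p)$, and $EZ^{-p}\le(M-2)^{-p}$.

*Proof of (A.3).* The first coordinate of $\tilde v$ is

$$\tilde v^{(1)}=(\beta+\epsilon a|y^{(1)}|^2)\,v^{(1)}+\epsilon a\,y^{(1)}V,\qquad V=\sum_{i\ge2}y^{(i)*}v^{(i)}.$$

Given $X$, the variable $V$ is circular Gaussian and independent of $y^{(1)}$. Thus $\tilde v^{(1)}\ne0$ almost surely, and by invariance $v^{(1)}\neq0$ almost surely.

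For $A>0$ and $B\ge0$, we have $|A+Be^{i\varphi}|\ge A|\sin\varphi|$, and the mean of $\ln|A+Be^{i\varphi}|$ over $\varphi$ is $\ln\max\{A,B\}$. Average over the phase of $V$. It follows that $\ln|\tilde v^{(1)}/v^{(1)}|^2$ has an integrable negative part, and that its mean is at least the right side of (A.3). Apply (∗) to $\ln|v^{(1)}|^2$, whose increment is $\ln|\tilde v^{(1)}/v^{(1)}|^2-\ell_d-\ell_T$.

*Compactness.* The bounds (A.1) and (A.2) give tightness. Admissibility is preserved under weak limits, because $\Phi$ is continuous and $\ell_d$ is continuous and bounded below. □

### B. PROOF OF LEMMA 2

*Step 1: The metric.* Put $\delta_n=\|\ln A_n\|$. We show that, almost surely,

$$\frac1n\sum_{k\le n}\delta_k\to\bar\delta(\mu),\qquad\text{where }\bar\delta(\mu)\to0\text{ as }\mu\to1. \tag{B.1}$$

Extend the data to negative times, and let $A_n^\circ=(1-\mu)\sum_{k\ge0}\mu^kx_{n-k}x_{n-k}^H$. By the law of large numbers, $A_0^\circ\to I$ in probability as $\mu\to1$. Also $E\operatorname{tr}A_0^\circ=M$.

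Split the past into blocks of length $N=\lceil1/(1-\mu)\rceil$. For $\mu$ near one, each block satisfies $\sum xx^H\succeq(N/2)I$ with probability at least $1/2$, independently of the others. If the first such block is the $i$th, then $A_0^\circ\succeq\frac12\,4^{-i}I$. Hence $\|\ln A_0^\circ\|$ is uniformly integrable, and $\bar\delta(\mu):=E\|\ln A_0^\circ\|\to0$.

The ergodic theorem gives (B.1) for $A_n^\circ$, and in particular $\|\ln A_n^\circ\|=o(n)$. Since $A_n-A_n^\circ$ decays exponentially, (B.1) holds for $A_n$ too, and $\delta_n=o(n)$.

*Step 2: Tightness.* By the *frequency* of an event we mean the upper limit of the fraction of times at which it occurs. The frequency of $\delta_k>1$ is at most $\bar\delta$. Let $B$ be large.

The Cauchy–Schwarz inequality gives

$$\frac{\|r_{k+1}\|^2}{d_{k+1}}\le\beta\frac{\|r_k\|^2}{d_k}+\epsilon\|y_{k+1}\|^2.$$

Since $T_k\le e^{\delta_k}\|r_k\|^2/d_k$, the frequency of $T_k>B$ is at most $\bar\delta+3\rho/B$.

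Next, $\omega_k\le1$ gives $|c_{k+1}|^2\le e^{\delta_k}\|y_{k+1}\|^2$. Consequently,

$$\ln(B+d_{k+1})\le\ln(B+d_k)+\delta_k+\epsilon\,\frac{\|y_{k+1}\|^2-d_k}{B+d_k}.$$

Summing shows that the frequency of $d_k>B$ is at most $2\bar\delta/\epsilon+2\rho/B$. The same bounds on $T_k$ and $c_{k+1}$ give $\ln^+T_n=o(n)$ and $\ln^+d_n=o(n)$.

Let $\ell_{T,k}=\ell_T(X_k,P_k^{1/2}y_{k+1})$. By (5),

$$\big|\ln(T_{k+1}/T_k)-\ell_{T,k}\big|\le\delta_k+\delta_{k+1}. \tag{B.2}$$

Thus the nonnegative numbers $\ell_{T,k}-\ln\beta$ have upper time average at most $2\bar\delta-\ln\beta$. If $\delta_k\le1$, the corresponding $\xi$ exceeds $1/(6\kappa)$ with conditional probability at least $1/2$. If in addition $S_k<1/B$, then (7) gives $e^{\ell_{T,k}}\ge\epsilon B/(6\kappa)$ on that event. By the strong law for bounded martingale differences, the frequency of $S_k<1/B$ is at most $\bar\delta+O(1/\ln B)$, uniformly for $\mu$ near one.

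*Step 3: Passage to the limit.* Take any $\mu_j\to1$ and any initializations. For each $j$, take a sample path on which the preceding almost sure statements hold. We also require that the averages of

$$\psi(X_k,y_{k+1})-E[\psi(X_k,y_{k+1})\mid X_k]$$

tend to zero, for each $\psi$ in a fixed countable measure-determining family of bounded continuous functions. This too holds almost surely.

Choose $n_j$ so large that the preceding limits and bounds hold within $1/j$, for integers $B\le j$ and the first $j$ functions $\psi$, and that $|\ln d_1|+|\ln T_1|\le n_j/j$. Every sufficiently large $n_j$ will do.

By Step 2, the empirical laws of $(X_k,P_k^{1/2}y_{k+1},X_{k+1})$, $1\le k<n_j$, are tight. Pass to a subsequence converging to the law of $(X,y,X')$. Then $X$ and $X'$ have a common law $\Pi$. Since $\bar\delta(\mu_j)\to0$, (5) gives $X'=\Phi(X,y)$. The conditions on $\psi$ show that $y\sim\mathcal{CN}(0,C)$ is independent of $X$.

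The function $\ell_d$ is continuous and bounded below, so

$$\Lambda(\Pi)\le\liminf_jn_j^{-1}\ln d_{n_j}\le0. \tag{B.3}$$

Hence $\Pi$ is admissible. The function $\ell_T-\ell_d$ is also continuous and bounded below. By (B.2) and Lemma 7,

$$\liminf_jn_j^{-1}\ln(T_{n_j}/d_{n_j})\ge E(\ell_T-\ell_d)=-\Lambda(\Pi).$$

Together with (B.3) and $\ln^+T_n=o(n)$, this gives $n_j^{-1}\ln(d_{n_j}/T_{n_j})\to\Lambda(\Pi)\le0$. Since

$$\min\{d/T,\,T/d\}\le\omega\le4\min\{d/T,\,T/d\},$$

we obtain $n_j^{-1}\ln\omega_{n_j}\to\Lambda(\Pi)$. The time averages of $F$ converge to $E_\Pi F$.

If either bound of the lemma failed with positive probability along a sequence $\mu_j\to1$, we could choose the paths and the $n_j$ above to witness that failure. This contradicts the two limits just obtained. □

### C. PROOF OF THEOREM 3

(i) Suppose that an admissible law has $d=0$ almost surely. Then $T=D$ and $a=2/T$. For $c>0$, the function $\ln(\beta+c/T)$ is convex and decreasing in $T$. Therefore (A.3) and (A.1) give

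$$\Lambda\ge2E\ln\Big(\beta+\frac{2\zeta}{\rho+1}\Big),$$

where $\zeta$ is a unit exponential variable.

Jensen's inequality for the density $\zeta e^{-\zeta}$ gives $E[\zeta/(1+t\zeta)]>1/(1+2t)$ for $t>0$. Integrating in $t$ yields $2E\ln(1+t\zeta)>\ln(1+2t)$. Hence

$$\Lambda>\ln\Big(\beta^2+\frac{4\beta}{\rho+1}\Big)\ge0,$$

which contradicts admissibility. So $E_\Pi\omega>0$ for every admissible law, and by compactness the infimum is positive. Apply Lemma 2 with $F=-\omega$.

(ii) Use $u\le4/T$, Jensen's inequality, and (A.2) with $p=1/2$. Every admissible law satisfies

$$\Lambda\le\ln\big(\beta+4\epsilon ET^{-1}\big)\le\ln\left(\beta+4\epsilon\kappa\sqrt{\frac{\pi(1+\beta)}{\epsilon(M-2)}}\right)<0.$$

Apply Lemma 2. □

### D. PROOF OF THEOREM 4

Consider a sequence of models with $M_j\to\infty$ that satisfy the hypotheses, and admissible laws $\Pi_j$. It suffices to prove that, along a subsequence, $\omega$ and $v^HCv$ approach in probability the values in (10), and that $\Lambda(\Pi_j)/\epsilon_j$ approaches $-(1-1/s_*)_+$.

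Indeed, this gives the same approximations uniformly over admissible laws for $M\ge M_0$. Lemma 2 transfers them to the algorithm. The difference $|q_n-v_n^HCv_n|$ is $O(\min\{1,\delta_n\})$, and its time average is controlled by (B.1).

Define probability measures on $\mathcal I=[1/\kappa_0,1]$ by

$$m(\phi)=v^H\phi(C)v,\qquad\nu_j(\phi)=\frac{\operatorname{tr}(C\phi(C))}{\operatorname{tr}C}.$$

We write $\lambda$ for the identity function on $\mathcal I$. Pass to a subsequence such that $\nu_j\to\nu$ and $\epsilon_j\operatorname{tr}C_j\to\tau\in(0,\infty)$.

Equation (8) reads $s\,\nu_j(\lambda/(z-\lambda))=1$, and its left side is strictly decreasing for $z>1$. Its roots therefore converge to

$$z(s)=\inf\{z>1:\ s\,\nu(\lambda/(z-\lambda))\le1\}.$$

The convergence is locally uniform in $s$, by the Lipschitz bound. From now on, $z$ and $\Theta$ denote the limit functions. The function $\Theta$ is continuous and strictly increasing, so the solutions of (9) converge to the solution $s_*$ of $\Theta(s_*)=\tau$. Put $z_*=z(s_*)$.

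*Step 1: The stationary limit.* Run the chain $\Phi$ in stationarity with law $\Pi_j$, on the time scale $t=\epsilon n$. Put $q=m(\lambda)$, $g=uq$, and $s=\tau/S$. We claim that a subsequence converges in law to a stationary process whose paths solve, for all real $t$ and all continuous $\phi$,

$$
\begin{gathered}
\dot d=(g-1)d,\qquad\dot D=\tau g-D,\\
\dot m(\phi)=2a\big[m(\lambda\phi)+sq\,\nu(\phi)-(1+s)q\,m(\phi)\big].
\end{gathered} \tag{D.1}
$$

The variables $\xi$ and $\epsilon Y$ have uniformly bounded moments of every order. Moreover,

$$E[\xi\,y^H\phi(C)y\mid X]=q\operatorname{tr}(C\phi(C))+v^HC^2\phi(C)v.$$

Expand (4) and (6) while $S$ is in a compact subset of $(0,\infty)$. The increments of $d$, $D$, and $m(\phi)$ have conditional fourth moments $O(\epsilon^4)$. Their conditional means are $\epsilon$ times the right sides of (D.1), up to a uniform $o(\epsilon)$. So for the processes stopped on leaving that compact set, the martingale parts vanish by Doob's inequality and the drift parts are equicontinuous.

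Since $D\ge0$, a solution of (D.1) satisfies

$$\dot S=-S+\frac{4q(S-d)(2d+\tau)}{S^2},\qquad\frac{2\tau}{\kappa_0S}-S\le\dot S\le4+\frac{4\tau}S-S. \tag{D.2}$$

Thus the drift points inward at the ends of every sufficiently large interval $[1/B,B]$. By (A.1) and (A.2), $S$ and $1/S$ are tight at each fixed time, so the stopping can be removed. This proves the claim. Stationarity and (D.2) also confine $S(t)$ to a fixed compact subset of $(0,\infty)$ for all $t$.

By (A.2) with $p=3/4$, the variables $a$ and $u\le2a$ are uniformly integrable. Passing to the limit in $\Lambda(\Pi_j)=E\ell_d$ and in (A.3) gives

$$\bar\Lambda:=\lim_j\frac{\Lambda(\Pi_j)}{\epsilon_j}=Eg-1\le0,\qquad2+\bar\Lambda\ge2Ea. \tag{D.3}$$

From (D.1), $\dot T/T+g-1=2a(1+s)q-2$. Stationarity of $D$ and of $\ln T$ therefore gives

$$\bar\Lambda=\frac{ED}\tau-1,\qquad2+\bar\Lambda=2E[a(1+s)q]. \tag{D.4}$$

*Step 2: A lower bound on $s$ gives an upper bound on $q$.* Fix a path and suppose that $s(t)\ge s_0>0$ for all $t$. Put $z_0=z(s_0)$. We prove that

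$$q(t)\le\frac{z_0}{1+s_0}\quad\text{for all }t. \tag{D.5}$$

It suffices to consider $t=0$. Change time to $\sigma=\int_0^t2a$, and set $\tilde m_\sigma=m_\sigma\exp\int_0^\sigma(1+s)q$. With the bounded operator $L\phi=\lambda\phi+s_0\nu(\phi)\lambda$ on continuous functions, (D.1) becomes

$$\partial_\sigma\tilde m(\phi)=\tilde m(L\phi)+(s-s_0)\,\tilde m(\lambda)\,\nu(\phi).$$

By Duhamel's formula, whenever $\nu(e^{hL}\phi)\ge0$ for all $h\ge0$, we have

$$m_0(\phi)\ge\tilde m_{-h}(e^{hL}\phi)\quad\text{for all }h\ge0. \tag{D.6}$$

The operator $L$ is self-adjoint and nonnegative for the inner product $\langle\phi,\psi\rangle=\nu(\phi\psi/\lambda)$. For $z>z_0$, the Cauchy–Schwarz inequality gives

$$s_0\nu(\phi)^2\le s_0\,\nu\Big(\frac\lambda{z-\lambda}\Big)\langle\phi,(z-\lambda)\phi\rangle\le\langle\phi,(z-\lambda)\phi\rangle.$$

Hence $0\le L\le z_0$.

Let $f_h=e^{hL}1>0$ and $k(h)=\nu(f_h)$. Since $L1=(1+s_0)\lambda$, we have $k(h)=\langle1,Le^{hL}1\rangle/(1+s_0)$. The spectral theorem gives $k'\le z_0k$. Solving $\partial_hf_h=Lf_h$ pointwise yields

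$$f_h(\lambda)=e^{h\lambda}+s_0\lambda h\int_0^1e^{(1-\alpha)h\lambda}k(\alpha h)\,d\alpha.$$

As $\lambda\le z_0$, it follows that $\partial_hf_h\le(z_0+1/h)f_h$ on all of $\mathcal I$.

Now take $\phi=z_0-(1+s_0)\lambda$. Then $e^{hL}\phi=z_0f_h-\partial_hf_h\ge-f_h/h$, and $\nu(e^{hL}\phi)=z_0k-k'\ge0$. Apply (D.6) to this $\phi$ and to the constant $1$:

$$z_0-(1+s_0)q(0)\ge-\frac{\tilde m_{-h}(f_h)}h\ge-\frac1h.$$

Letting $h\to\infty$ proves (D.5).

*Step 3: An upper bound on $q$ gives a lower bound on $s$.* On a fixed path, let $\bar q$, $\bar d$, and $\bar S$ be the suprema over all times. Put $s_0=\tau/\bar S$. We prove that

$$\tau\le2s_0\,\bar q\,\max\{2s_0,\ 1+s_0\}. \tag{D.7}$$

We use the fact that a bounded $C^1$ function on $\mathbb R$ has a maximizing sequence along which its derivative tends to zero.

If $\bar d=0$, then $\dot S=-S+4\tau q/S$. Hence $\bar S^2\le4\tau\bar q$, that is, $\tau\le4s_0^2\bar q$.

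If $\bar d>0$, then $d>0$ at all times. The function $H=1+\ln(d/\bar d)-D/\tau$ satisfies $H\le1$ and

$$\dot H=\ln(d/\bar d)-H\le-H.$$

Therefore $H(t)\le e^{-h}$ for every $h>0$, so $H\le0$.

Along a maximizing sequence for $d$ as above, $g\to1$, and $H\le0$ gives $\liminf D\ge\tau$. The expression $g=4q(D+d)/(D+2d)^2$ is nonincreasing in $D\ge0$. Thus $S_1=\tau+2\bar d$ satisfies $S_1^2\le2\bar q(S_1+\tau)$. We deduce that

$$\bar S^2\le2\bar q(\bar S+\tau). \tag{D.8}$$

If $\bar S\le S_1$, this holds because $S^2/(S+\tau)$ is increasing. If $\bar S>S_1$, then $d\le\bar d<(\bar S-\tau)/2$. The quadratic $(\bar S-d)(2d+\tau)$ increases on this range, so it is at most $\bar S(\bar S+\tau)/2$. Evaluating (D.2) along a maximizing sequence for $S$ then gives (D.8).

Inequality (D.8) says that $\tau\le2s_0(1+s_0)\bar q$, which completes the proof of (D.7).

Combining (D.5) and (D.7) gives $\tau\le\Theta(s_0)$, so $s_0\ge s_*$. Applying (D.5) once more, now with $s_*$, we obtain on every path

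$$s(t)\ge s_*,\qquad q(t)\le\frac{z_*}{1+s_*}. \tag{D.9}$$

*Step 4: The bounds are attained.* We first show that

$$2+\bar\Lambda\ge2z_*Ea. \tag{D.10}$$

If $z_*=1$, this is (D.3). If $z_*>1$, take $\phi=\lambda/(z_*-\lambda)$. Then $s_*\nu(\phi)=1$ and $\lambda\phi=z_*\phi-\lambda$. Since $s\ge s_*$, (D.1) gives

$$\frac d{dt}\ln m(\phi)\ge2a\,[z_*-(1+s)q].$$

Taking expectations and using (D.4) proves (D.10).

Now $a=2s/\tau\ge2s_*/\tau$, while $D\le S\le\tau/s_*$. By (D.3), (D.4), (D.10), and $\tau=\Theta(s_*)$,

$$\min\Big\{2,1+\frac1{s_*}\Big\}\ \ge\ 2+\bar\Lambda\ \ge\ 2z_*Ea\ \ge\ \frac{4z_*s_*}\tau\ =\ \min\Big\{2,1+\frac1{s_*}\Big\}.$$

All these inequalities are therefore equalities. Hence $s=s_*$ almost surely, and $\bar\Lambda=-(1-1/s_*)_+$. By (D.4), $Eq=z_*/(1+s_*)$, so (D.9) gives $q=z_*/(1+s_*)$ almost surely.

With $S$ and $q$ constant, (D.2) makes $(S-d)(2d+\tau)$ constant. By continuity, $d$ is constant on each path. Then (D.1) gives either $d=0$ and $D=S$, or $g=1$ and $D=\tau$. Since $ED=\tau(1+\bar\Lambda)=\min\{\tau,S\}$, we conclude that $D=\min\{\tau,S\}$ almost surely. Thus

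$$\omega=1-D^2/S^2=(1-s_*^2)_+.$$

This identifies all three limits. □
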